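\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bG}{\bar{\mathcal{G}}}
\newcommand{\bH}{\bar{\mathcal{H}}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\sib}{sib}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\scc}{scc}
\DeclareMathOperator{\dis}{dis}
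\newcommand{\sepE}{\mathrel{\perp\!\!\!\perp_E}}
\newcommand{\sto}{\mathrel{\circ\mkern-7mu\rightarrow}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\ind}{\rightarrowtail}
\newcommand{\con}[1]{\rightsquigarrow_{#1}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}\:}

\title{Inseparable Pairs Determine Markov Equivalence\\ on Path Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize Markov equivalence under E-separation for all directed mixed graphs (DMGs), the graphs that describe cyclic, partially observed stochastic differential equations (SDEs). Two DMGs are equivalent if and only if they have the same inseparable ordered pairs of nodes. No counterpart of v-structures is needed. We deduce the conjecture of Manten, Casolo, Mogensen and Kilbertus that every equivalence class has a greatest element, give a formula for this element, and compute it in time $O(d^4)$ for $d$ nodes. We also show that E-separation has the same equivalence classes as the more flexible W-separation, and that splitting time into more than two segments does not refine them. Finally, if feedback and latent confounding link at most $k$ processes into a group, the class can be learned from $O(d^{k+2})$ independence tests for fixed $k$, regardless of node degrees, and $\Omega(d^k)$ tests are necessary.
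\end{abstract}

\section{Introduction and Related Work}\label{sec:intro}

Gene networks, markets and engineered systems evolve in continuous time, contain feedback, and are rarely measured in full. Constraint-based causal discovery tries to recover the dependency graph of such a system from conditional independencies among the measured processes. At best it recovers the Markov equivalence class of that graph. One therefore needs a criterion for equivalence, a representative of each class, and a way to find this representative from few tests. For directed acyclic graphs (DAGs), the criterion compares skeletons and v-structures \citep{verma1990}. For static models with cycles and latent variables, adjacencies likewise have to be supplemented by information on colliders or arrowheads \citep{mooij2020,yao2025,meek2026}.

In dynamical systems, the order of time gives rise to asymmetric notions of independence. Local independence is the classical example \citep{didelez2008}. Under partial observations it is described by $\mu$-separation in directed mixed graphs (DMGs), and \citet{mogensen2020} proved that every $\mu$-separation equivalence class has a greatest element. However, deciding whether two DMGs are equivalent in this sense is coNP-complete \citep{mogensen2023}.

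A second line of work tests independence between whole path segments \citep{manten2025a,boeken2026}. Within it, \citet{manten2025b} introduced E-separation, which applies $\sigma$-separation to a graph with a past and a future copy of each node. Their main results, Theorems~3.12 and~3.13, concern fully observed systems. They characterize equivalence of directed graphs (DGs) and show that each class of DGs has a greatest element. For DMGs, they conjectured that a greatest element exists and checked this by computer for up to four nodes.

The closest work to ours is by \citet{kempf2026}. They observe that two nodes of a DMG can be inseparable under E-separation without being joined by an inducing walk, and note that the E-separation classes of DMGs have not been identified. They then introduce W-separation, which conditions on past and future copies independently. For this criterion they prove that inseparability corresponds to inducing walks, so that equivalent graphs have inducing walks between the same pairs, and that every class has a greatest element. Their definition of its directed edges quantifies over all conditioning sets. Since an E-separation class could a priori be a union of several W-separation classes, these results leave the conjecture open.

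In this paper, we make four contributions for arbitrary DMGs. \textbf{(i)} We show that the inseparable ordered pairs determine the equivalence class (Theorem~\ref{thm:char}), which extends the characterization of \citet{manten2025b} to latent confounding. \textbf{(ii)} We prove their conjecture, with an explicit greatest element that is computable in polynomial time (Theorem~\ref{thm:greatest}). \textbf{(iii)} We show that E- and W-separation define the same classes, so the characterization and the algorithms also apply to the criterion of \citet{kempf2026}. \textbf{(iv)} We give a sound and complete discovery algorithm and a lower bound on the number of tests (Theorem~\ref{thm:learn}). The algorithm needs neither bounded degrees (unlike the bound of \citealp{claassen2013}) nor an acyclic, fully observed system (unlike \citealp{franquesa2026}).

\section{Dependency Graphs, Lifts, and Separation}\label{sec:background}

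\xhdr{Data generating process.}
The motivating model is a system of SDEs
\[
\mathrm{d}X^j_t=\mu^j(X_{[0,t]})\,\mathrm{d}t+\sigma^j(X_{[0,t]})\,\mathrm{d}W^j_t
\]
with independent Brownian motions and initial values. Its dependency graph has an edge $i\to j$ if $\mu^j$ or $\sigma^j$ depends on $X^i$. Projecting out the unobserved coordinates yields a DMG. The global Markov property \citep[Propositions~3.6 and~3.17]{manten2025b} links E-separation in this DMG to conditional independence between past segments and future increments. Under faithfulness, independence tests thus act as an oracle for E-separation. Our results concern only the graphs, and their proofs use no properties of SDEs.

\xhdr{Graph terminology.}
A DMG $\cG$ has a node set $V$ with $|V|=d$, directed edges $u\to v$ and bidirected edges $u\bi v$. Cycles, loops of both types, and different edges between the same nodes are allowed. A DG has no bidirected edges. We write $u\sto v$ for an edge that is $u\to v$ or $u\bi v$. Parents, children, siblings (neighbors along bidirected edges), ancestors and descendants are denoted by $\pa,\ch,\sib,\an,\de$, with the graph as a superscript where needed. Every node is its own ancestor and descendant, and $\an(a,b):=\an(\{a,b\})$. A set $F$ is \emph{ancestral} if $\an(F)=F$, and $\cG|_F$ is the induced subgraph on $F$. The \emph{district} $\dis(v)$ is the connected component of $v$ with respect to bidirected edges. The strongly connected component of $v$ is $\scc(v)=\an(v)\cap\de(v)$. We write $u\approx v$ if $u$ and $v$ lie on a common non-trivial closed directed walk. An \emph{acyclic} graph has no such walk, and in particular no directed loop.

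Walks may repeat nodes and edges, and they record the direction in which each edge is traversed. An interior position of a walk is a \emph{collider} if both edges there have a head at it, and a \emph{non-collider} otherwise.

\xhdr{$\sigma$-, E- and W-separation.}
A walk is \emph{$\sigma$-open given $Z$} \citep{forre2017} if its endpoints are outside $Z$, its colliders lie in $\an(Z)$, and every edge $v\to w$ of the walk whose tail is at a non-collider $v\in Z$ satisfies $w\in\scc(v)$. Two sets are \emph{$\sigma$-separated given $Z$} if no such walk joins them.

For $m\ge1$, the \emph{$m$-fold lift} $\cG^{(m)}$ has nodes $v_t$ for $v\in V$ and layers $t\in\{0,\dots,m-1\}$. An edge $u\to v$ of $\cG$ gives the edges $u_s\to v_t$ for all $s\le t$, and an edge $u\bi v$ gives $u_s\bi v_t$ for all $s,t$. The layers stand for consecutive time segments, and $\cG^{(2)}$ is the lifted dependency graph of \citet{manten2025b}. Put $A_t=\{a_t:a\in A\}$. For $A,B,C\subseteq V$, \emph{E-separation} is defined by
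\[
A\sepE B\mid C\quad:\Longleftrightarrow\quad A_0\text{ and }B_1\text{ are $\sigma$-separated given }C_0\cup(C_1\setminus B_1)\text{ in }\cG^{(2)}.
\]
Let $\cI_E^{\cG}$ be the set of these triples, and let $[\cG]_E$ be the class of all DMGs $\cH$ on $V$ with $\cI_E^{\cH}=\cI_E^{\cG}$. A \emph{greatest element} of the class is a member that contains all edges of all members. We call the ordered pair $(a,b)$ \emph{inseparable} if there is no $C\subseteq V\setminus\{a\}$ with $a\sepE b\mid C$. The case $a=b$ is included.

The \emph{W-separation} model $\cI_W^{\cG}$ of \citet{kempf2026} consists of all $(A,B,C,D)$ such that $A_0$ and $B_1$ are $\sigma$-separated given $C_0\cup D_1$ in $\cG^{(2)}$. (Their lift omits the loops $v_t\to v_t$. This makes no difference, since deleting a directed loop from a $\sigma$-open walk leaves it $\sigma$-open.)

\section{Markov Equivalence of DMGs on Path Space}\label{sec:main}

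\subsection{E-Separation without the Lifted Graph}

We first express E-separation through walks in a graph on $V$ itself. This graph is a variant of the acyclification of \citet{forre2017} that keeps the cycles.

\begin{definition}[Saturation]
The \emph{saturation} $\bG$ of $\cG$ has the edge $u\to v$ if $u\in\pa^{\cG}(\scc(v))$. It has the edge $u\bi v$ if $u\approx v$ or if $\cG$ has a bidirected edge between a node of $\scc(u)$ and a node of $\scc(v)$. We call $\cG$ \emph{saturated} if $\bG=\cG$.
\end{definition}

We have $\cG\subseteq\bG$, and both graphs have the same ancestors and the same relation $\approx$. A graph is saturated exactly when
\begin{itemize}
\item[(S1)] nodes of the same strongly connected component have equal parents and equal siblings, and
\item[(S2)] $u\approx v$ implies $u\bi v$.
\end{itemize}
In particular, saturations and acyclic graphs are saturated.

\begin{definition}[Active walks]
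A non-trivial walk is \emph{$C$-active} if its colliders lie in $C$ and its non-colliders lie outside $C$. The endpoints are unrestricted. We write $a\con{C}b$ if some $C$-active walk from $a$ to $b$ ends with a head at $b$.
\end{definition}

For $a\notin C$, this is the $\mu$-connection of \citet{mogensen2020}. Following a walk out of a non-collider along directed edges leads to a collider or an endpoint. Hence
\begin{equation}\label{eq:anc}
\text{every $C$-active walk between $a$ and $b$ stays in }\an(C\cup\{a,b\}).
\end{equation}

\begin{proposition}[E-separation in the saturation]\label{prop:walk}
For a DMG $\cG$ and $A,B,C\subseteq V$, the following are equivalent:
\begin{enumerate}
\item[(i)] $(A,B,C)\notin\cI_E^{\cG}$;
\item[(ii)] for some $a\in A\setminus C$ and $b\in B$, there is a $C$-active walk from $a$ to $b$ in $\bG$ that is not of the form $a\leftarrow\cdots\leftarrow b$;
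\item[(iii)] for some $a\in A\setminus C$ and $b\in B$, either $a\con{C}b$ in $\bG$, or there is $c\in C$ with $a\con{C}c$ and $b\con{C}c$ in $\bG$.
\end{enumerate}
In (iii), one may additionally require $c\in\de(\ch(b))$.
\end{proposition}

The proof is in Appendix~\ref{app:walk}. Consequently, two graphs are Markov equivalent whenever their saturations have the same relations $\con{C}$ for all $C$.

\subsection{Inducing Walks and the Core}

\begin{definition}[Inducing walks]
An \emph{inducing walk} from $a$ to $b$ is a walk
\[
a\sto v_1\bi\cdots\bi v_n=b,\qquad n\ge1,
\]
in $\bG$ whose nodes all lie in $\an(a,b)$. If one exists, we write $a\ind b$.
\end{definition}

This is the asymmetric notion of \citet{manten2025b}, phrased in the saturation. We record the relation $\ind$ in a graph, in the manner of the inducing path graphs for latent variable DAGs \citep{verma1990,spirtes2000}.

\begin{definition}[Core]
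The \emph{core} $\cK(\cG)$ of $\cG$ has the edge $a\bi b$ if $a\ind b$ and $b\ind a$, and the edge $a\to b$ if $a\ind b$ but not $b\ind a$.
\end{definition}

The greatest element will arise from the core by adding directed edges parallel to certain bidirected edges.

\begin{definition}[Completion]\label{def:completion}
With all notions taken in $\cK(\cG)$, say that $w$ \emph{dominates} $v$ if
\[
\sib(v)\subseteq\sib(w)\qquad\text{and}\qquad\pa(v)\subseteq\pa(w)\cup\sib(w).
\]
Write $v\sqsubseteq w$ if $v\in\sib(w)$ and $w$ dominates every node of $\an(v)\cap\sib(w)$. The \emph{completion} $\cN(\cG)$ is $\cK(\cG)$ together with all edges $v\to w$ for which $v\sqsubseteq w$.
\end{definition}

Domination resembles the conditions for exchanging directed and bidirected edges in ancestral graphs \citep{tian2005,zhang2005}. It is not enough that $w$ dominates $v$ alone. Consider the graph $x\to q\bi w\bi v$ with the further edge $q\to v$ and a bidirected loop at each node, which is its own core. Here $w$ dominates $v$, but adding $v\to w$ would turn $x\to q\bi w$ into a new inducing walk.

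\begin{proposition}[Core and completion]\label{prop:core}
Let $\cG$ be a DMG, $\cK=\cK(\cG)$ and $\cN=\cN(\cG)$.
\begin{enumerate}
\item[(i)] $\cK$ is acyclic, has the same districts as $\bG$, and satisfies $\an^{\cK}(v)\subseteq\an^{\cG}(v)$ for all $v$.
\item[(ii)] $\cN$ is saturated and contains $\bG$. If it contains $v\bi v$, then it contains $v\to v$.
\item[(iii)] For every $C$, the relation $\con{C}$ is the same in $\bG$, $\cK$ and $\cN$.
\item[(iv)] $\cG$, $\cK$ and $\cN$ have the same E-separations and the same relation $\ind$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:core}. Call a DMG \emph{a core} if it is acyclic, has at most one edge between any two nodes, and has an edge $a\sto b$ whenever it has an inducing walk from $a$ to $b$. By (i) and (iv), $\cK(\cG)$ is a core. In any core $\cK$, the relation $a\ind b$ holds exactly when there is an edge $a\sto b$, so that $\cK(\cK)=\cK$.

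\subsection{A Characterization of Markov Equivalence in E-Separation DMGs}

It remains to recover the core from the independence model. Every pair with $a\ind b$ is inseparable, but the converse fails \citep{kempf2026}. The next result shows that the exceptional pairs can be recognized from the other pairs. It is the central step of the paper.

\begin{proposition}[Reconstruction of the core]\label{prop:reconstruct}
Let $U$ be the set of inseparable pairs of $\cG$. Write $b<a$ if $b\ne a$ and $b$ is an ancestor of $a$ in $\cK=\cK(\cG)$.
\begin{enumerate}
\item[(R1)] The order $<$ is the transitive closure of $\{(b,a)\in U:(a,b)\notin U\}$.
\item[(R2)] If $b\not<a$, then $a\ind b$ if and only if $(a,b)\in U$.
\item[(R3)] If $b<a$, then $a\ind b$ if and only if $(a,x)\in U$ for every $x$ in the district of $b$ in $\cK|_{\{v:\,v<a\}}$.
\end{enumerate}
In particular, $U$ determines $\cK$.
\end{proposition}

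The proof is in Appendix~\ref{app:reconstruct}.

\begin{example}\label{ex:four}
Let $\cG$ consist of $1\to2\to3\to4$, $1\bi3$, $2\bi4$ and a directed loop at each node. Its core arises by adding $1\to4$ and making the loops bidirected. There is no inducing walk from $4$ to $1$. Still, $(4,1)$ is inseparable, because for each $C$ one of the walks
\[
4\leftarrow3\bi1,\qquad 4\bi2\leftarrow1,\qquad 4\bi2\to3\bi1
\]
is $C$-active. Rule (R3) detects the exception: the district of $1$ among the nodes $1,2,3$ is $\{1,3\}$, and $4\sepE3\mid\{1,2,3\}$.
\end{example}

\begin{theorem}[Characterization of Markov equivalent DMGs]\label{thm:char}
For DMGs $\cG$ and $\cH$ on $V$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\cI_E^{\cG}=\cI_E^{\cH}$;
\item[(ii)] $\cG$ and $\cH$ have the same inseparable ordered pairs;
\item[(iii)] $\cG$ and $\cH$ have the same relation $\ind$, that is, $\cK(\cG)=\cK(\cH)$;
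\item[(iv)] $\cI_W^{\cG}=\cI_W^{\cH}$;
\item[(v)] for every $m\ge1$, the lifts $\cG^{(m)}$ and $\cH^{(m)}$ have the same $\sigma$-separations.
\end{enumerate}
Every equivalence class contains exactly one core, and equivalence is decidable in time $O(d^4)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. If $\cG$ is a DG, the bidirected edges of $\bG$ stay within strongly connected components, so $a\ind b$ means $a\in\pa(\scc(b))$. For two DGs, (iii) thus says that the sets $\pa(\scc(b))$ agree for all $b$. This is the criterion of \citet[Theorem~3.13]{manten2025b}.

\subsection{The Greatest Equivalent DMG}

We can now settle the conjecture in \citet[Section~3.6]{manten2025b}.

\begin{theorem}[Greatest Markov equivalent DMG]\label{thm:greatest}
For every DMG $\cG$, the completion $\cN(\cG)$ is the greatest element of $[\cG]_E$. It can be computed from $\cG$ in time $O(d^4)$. If bidirected loops are excluded from the definition of DMGs, the greatest element is $\cN(\cG)$ with these loops deleted.
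\end{theorem}

By Theorem~\ref{thm:char}, $\cN(\cG)$ is also the greatest element under W-separation, whose existence is due to \citet{kempf2026}. Our proof does not use their result. In Example~\ref{ex:four}, the completion adds $1\to3$, $2\to4$ and the directed loops to the core.

Together, core and completion tell us which edges and ancestral relations are identifiable.

\begin{corollary}[Identifiable features]\label{cor:features}
Let $\cK=\cK(\cG)$ and $\cN=\cN(\cG)$.
\begin{enumerate}
\item[(i)] A node $u$ is an ancestor of $v$ in every member of $[\cG]_E$ if and only if $u\in\an^{\cK}(v)$, and in some member if and only if $u\in\an^{\cN}(v)$.
\item[(ii)] An edge $e$ of $\cN$ belongs to every member of $[\cG]_E$ if and only if $\cK(\cN-e)\ne\cK$.
\end{enumerate}
\end{corollary}

Both proofs are in Appendix~\ref{app:main}.

\section{The Number of Independence Tests}\label{sec:learn}

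By Proposition~\ref{prop:reconstruct}, a discovery algorithm only has to find out which pairs are separable. Trying all conditioning sets would take exponentially many tests. The following parameter determines how many are needed.

\begin{definition}[Width]
Link two nodes of $\cG$ if they are siblings or lie in the same strongly connected component. The \emph{width} of $\cG$ is the largest size of a connected component under these links.
\end{definition}

These components are the districts of $\bG$, and hence of $\cK(\cG)$. So the width is constant on each equivalence class. It puts no bound on degrees, as every DAG has width one, with or without self-loops. By a \emph{test} we mean a query whether a given triple belongs to $\cI_E^{\cG}$.

\begin{theorem}[Learning the equivalence class]\label{thm:learn}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] There is an algorithm that, given $V$ and $k$, returns $\cK(\cG)$ and $\cN(\cG)$ for every DMG $\cG$ of width at most $k$, using at most $d^{k+2}+(2d)^{k+1}$ tests.
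\item[(ii)] If $d\ge2k$ is a multiple of $k$, every deterministic algorithm for this task needs at least $\frac12\binom dk$ tests in the worst case, even if $\cG$ is known to be a DG.
\end{enumerate}
\end{theorem}

The algorithm and the proof are in Appendix~\ref{app:learn}.

\section{Discussion and Conclusion}

Under E-separation, the independence model of a cyclic, partially observed system is determined by one bit for each ordered pair of processes. These bits yield an acyclic core, which displays the certain ancestral relations, and a greatest element, which displays the possible ones. Since the core belongs to the class, independence tests of this kind cannot establish feedback when arbitrary latent confounding is allowed.

Our statements assume an exact oracle. W-separation and finer partitions of time do not distinguish further graphs, but they may still be preferable in finite samples. Our results also rely on $\sigma$-separation. They do not cover the additional independencies implied by the $d$-separation Markov property for additive noise SDEs \citep{boeken2026}. Finally, for fixed $k$ the two bounds in Theorem~\ref{thm:learn} differ by a factor of order $d^2$, and we leave the exact exponent open.

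\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:walk} on Active Walks}\label{app:walk}

We write $\bG^{(m)}$ for the lift of the saturation. The first step of the next proof is the acyclification argument of \citet{forre2017}.

\begin{lemma}\label{lem:lift}
Let $x\ne y$ be nodes of $\cG^{(m)}$ outside a set $Z$. They are joined by a walk in $\cG^{(m)}$ that is $\sigma$-open given $Z$ if and only if they are joined by a $Z$-active walk in $\bG^{(m)}$.
\end{lemma}

\begin{proof}
Put $\cH=\cG^{(m)}$.

\emph{Step 1: $\sigma$-open walks in $\cH$ correspond to active walks in $\bH$.}
Take a $\sigma$-open walk. At each collider outside $Z$, insert a shortest directed path to $Z$ followed by its reverse. The walk stays $\sigma$-open, and now all its colliders lie in $Z$. Every edge $v\to w$ with its tail at a non-collider $v\in Z$ satisfies $v\approx w$. Replace each such edge by $v\bi w$. This turns exactly the non-colliders in $Z$ into colliders, so the result is $Z$-active in $\bH$.

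Conversely, take a $Z$-active walk in $\bH$. By the definition of $\bH$, we can replace each edge $u\to v$ by a walk $u\to v'\to\cdots\to v$ in $\cH$ with $v'\in\scc(v)$. Likewise, we can replace each edge $u\bi v$ by one of
\[
u\leftarrow\cdots\leftarrow u'\bi v'\to\cdots\to v,\qquad\quad u\leftarrow\cdots\leftarrow u\to\cdots\to v.
\]
In the first walk, $u'\in\scc(u)$ and $v'\in\scc(v)$. The second is used when $u\approx v$, and both its directed parts are non-trivial. The marks at the old positions do not change. Every new position is a non-collider that points only into its own strongly connected component. So the new walk is $\sigma$-open.

\emph{Step 2: passing between $\bH$ and $\bG^{(m)}$.}
Directed edges never lead to an earlier layer. Hence the strongly connected components of $\cH$ are the sets $S_t$, where $S$ is a strongly connected component of $\cG$. It follows that $\bH\subseteq\bG^{(m)}$, and that each extra edge of $\bG^{(m)}$ has the form $u_s\bi v_t$ with $u\approx v$ and $s<t$.

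Among the $Z$-active walks between $x$ and $y$ in $\bG^{(m)}$, choose a shortest one and, subject to this, one with fewest extra edges. Suppose it uses an extra edge $u_s\bi v_t$. If $u_s$ is a collider there, say $z_r\sto u_s\bi v_t$, then (S1) and $s<t$ give an edge $z_r\sto v_t$ of the same type as $z_r\sto u_s$. Using it shortens the walk without changing the remaining marks. If $u_s$ is an endpoint or a non-collider, replace the extra edge by $u_s\to v_t$, which belongs to $\bH$. The walk stays active in both cases, contradicting its choice. So it lies in $\bH$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:walk}]
Call an edge of a walk \emph{forward} if it has a head at its later end. Condition (ii) asks for an active walk with a forward edge. Put $Z=C_0\cup(C_1\setminus B_1)$. A node $v_t\notin B_1$ lies in $Z$ exactly when $v\in C$. By Lemma~\ref{lem:lift}, (i) says that $\bG^{(2)}$ has a $Z$-active walk from some $a_0$ with $a\in A\setminus C$ to $B_1$.

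(i)$\Rightarrow$(ii). Stop such a walk at its first visit to $B_1$ and drop the layer indices. This gives a $C$-active walk in $\bG$. Any step from layer $0$ to layer $1$ is forward, and there is at least one.

(ii)$\Rightarrow$(i). Fix a forward edge. Put all positions before it in layer $0$ and all positions after it in layer $1$. This is a walk from $a_0$ to $b_1$ in $\bG^{(2)}$. Stopped at its first visit to $B_1$, it is $Z$-active.

(ii)$\Leftrightarrow$(iii). Consider the last forward edge of a walk as in (ii). If it is the final edge, then $a\con{C}b$. Otherwise the walk ends with $\sto c\leftarrow\cdots\leftarrow b$. Then $c$ is a collider, so $c\in C\cap\de(\ch(b))$, and the two parts of the walk show $a\con{C}c$ and $b\con{C}c$. Conversely, a walk showing $a\con{C}b$ satisfies (ii), and so do two walks showing $a\con{C}c$ and $b\con{C}c$ when joined at $c\in C$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core} on the Core and the Completion}\label{app:core}

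We begin with a standard rerouting argument; compare \citet{mogensen2020}.

\begin{lemma}\label{lem:reroute}
Suppose a non-trivial walk from $a$ to $b$ in a DMG ends with a head at $b$, has no non-collider in $C$, and has all its colliders in $\an(C\cup\{a,b\})$. Then $a\con{C}b$.
\end{lemma}

\begin{proof}
If all colliders lie in $C$, we are done. Otherwise take a collider $v\notin C$ and a shortest directed path $p$, possibly trivial, from $v$ to $C\cup\{a,b\}$. Only the last node $z$ of $p$ can lie in $C$. If $z\in C$, insert $p$ and its reverse at $v$. If $z=b\notin C$, replace the part of the walk after $v$ by $p$. In the remaining case $z=a$, replace the part before $v$ by the reverse of $p$. Each operation preserves the hypotheses and lowers the number of colliders outside $C$.
\end{proof}

\begin{lemma}\label{lem:inducing}
Let $\cG$ be a DMG and $a,b\in V$.
\begin{enumerate}
\item[(i)] $a\ind b$ if and only if $a\con{C}b$ in $\bG$ for every $C\subseteq V$.
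\item[(ii)] If $a\ind b$, then some inducing walk from $a$ to $b$ has only bidirected edges, or else $a\in\an(b)$ and $b\notin\an(a)$.
\item[(iii)] $\cK(\cG)$ contains $a\bi b$ if and only if some inducing walk from $a$ to $b$ has only bidirected edges.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) An inducing walk satisfies the hypotheses of Lemma~\ref{lem:reroute} for every $C$. Conversely, let $C=\an(a,b)$. By \eqref{eq:anc}, a walk showing $a\con{C}b$ stays in $C$. So all its interior positions are colliders, and it is inducing.

(ii) Suppose an inducing walk begins with $a\to v_1$. If $v_1\in\an(a)$, then $a\approx v_1$ and we may use $a\bi v_1$ instead. Otherwise $v_1\in\an(b)\setminus\an(a)$, which gives $a\in\an(b)$ and $b\notin\an(a)$.

(iii) A bidirected inducing walk is inducing in both directions. Conversely, the second alternative of (ii) cannot hold for both $(a,b)$ and $(b,a)$.
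\end{proof}

Call a directed edge of $\cN$ \emph{old} if it belongs to $\cK$, and \emph{new} if it comes from $\sqsubseteq$. No edge is both, because new edges join siblings of $\cK$ and old edges do not.

\begin{lemma}\label{lem:absorb}
The relation $\sqsubseteq$ is transitive. If $v\sqsubseteq w$, then $\sib^{\cN}(v)\subseteq\sib^{\cN}(w)$ and $\pa^{\cN}(v)\subseteq\pa^{\cN}(w)$.
\end{lemma}

\begin{proof}
Notions without a superscript refer to $\cK$. Domination is transitive, and $v\sqsubseteq w$ implies that $w$ dominates $v$. This gives the inclusion of siblings. Next,
\begin{equation}\label{eq:step}
u\in\pa(v)\ \text{ and }\ v\sqsubseteq w\qquad\Longrightarrow\qquad u\in\pa(w)\ \text{ or }\ u\sqsubseteq w.
\end{equation}
Indeed, if $u\notin\pa(w)$, then $u\in\sib(w)$ by domination, and $\an(u)\subseteq\an(v)$ gives $u\sqsubseteq w$.

Now let $u\sqsubseteq v\sqsubseteq w$. Then $u\in\sib(v)\subseteq\sib(w)$. Take $x\in\an(u)\cap\sib(w)$. Starting from $u\sqsubseteq v$, apply \eqref{eq:step} backwards along a directed path from $x$ to $u$. Either we meet a parent of $v$, so that $x\in\an(v)$, or we arrive at $x\sqsubseteq v$. In the first case $w$ dominates $x$ because $v\sqsubseteq w$. In the second, $w$ dominates $v$ and $v$ dominates $x$. Hence $u\sqsubseteq w$.

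The inclusion of parents follows from \eqref{eq:step} for old edges and from transitivity for new edges.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
(i) By Lemma~\ref{lem:inducing}(ii) and (iii), an edge $a\to b$ of $\cK$ satisfies $a\in\an^{\cG}(b)$ and $b\notin\an^{\cG}(a)$. This gives acyclicity and the inclusion of ancestors. By Lemma~\ref{lem:inducing}(iii), each bidirected edge of $\bG$ lies in $\cK$, and each bidirected edge of $\cK$ stays within a district of $\bG$. So the districts agree.

(ii) We first show that
\begin{equation}\label{eq:bow}
v\in\sib^{\cK}(w)\cap\an^{\cG}(w)\qquad\Longrightarrow\qquad v\sqsubseteq w.
\end{equation}
Let $u\in\an^{\cK}(v)\cap\sib^{\cK}(w)$. Then $u\in\an^{\cG}(w)$ by (i), so $\bG$ has a bidirected walk from $u$ to $w$ inside $\an^{\cG}(w)$. Appending it to an inducing walk from any node $x$ to $u$ gives an inducing walk from $x$ to $w$. This walk is bidirected if the walk from $x$ to $u$ is. By Lemma~\ref{lem:inducing}(iii), $w$ dominates $u$, which proves \eqref{eq:bow}.

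The case $v=w$ gives the claim on loops. An edge $v\to w$ of $\bG$ satisfies $v\ind w$, so it is either old or, by \eqref{eq:bow}, new. The bidirected edges of $\bG$ lie in $\cK$. Thus $\bG\subseteq\cN$.

We claim that no closed directed walk in $\cN$ contains an old edge. Suppose otherwise, and take a shortest such walk. It also contains a new edge, as $\cK$ is acyclic. Its length is not two, since an old and a new edge cannot join the same nodes. So its length is at least three. By Lemma~\ref{lem:absorb}, a new edge and the edge cyclically preceding it can be merged into one directed edge. If the walk has at least two old edges, merge any new edge with its predecessor. If it has only one, merge two consecutive new edges. Either way we obtain a shorter closed directed walk with an old edge, a contradiction.

By transitivity, $v\approx w$ in $\cN$ therefore implies $v\sqsubseteq w$ and $w\sqsubseteq v$. This gives (S2), and Lemma~\ref{lem:absorb} gives (S1).

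(iii) If $a\con{C}b$ in $\bG$, then also in $\cN$, by (ii).

Suppose $a\con{C}b$ in $\cN$. Choose a shortest walk showing this and, subject to that, one with fewest new edges. Assume it traverses a new edge $v\to w$, in either direction. If the position of the tail $v$ is interior and the other edge there has a head at $v$, we have a segment $x\sto v\to w$. By Lemma~\ref{lem:absorb}, it can be replaced by a single edge with the same marks at $x$ and $w$. Otherwise this position is an endpoint or has two tails. Then we replace $v\to w$ by $v\bi w$, which creates no collider. Both operations keep the walk active and keep its final head, contradicting its choice. So $a\con{C}b$ in $\cK$.

Finally, take a walk showing $a\con{C}b$ in $\cK$. By \eqref{eq:anc} and (i), it stays in $\an^{\cG}(C\cup\{a,b\})$. Replace each edge $u\to v$ by an inducing walk from $u$ to $v$, and each bidirected edge by a bidirected inducing walk. The resulting walk in $\bG$ stays in the same ancestral set. No head is lost and all inserted positions are colliders, so no non-collider lies in $C$. Lemma~\ref{lem:reroute} gives $a\con{C}b$ in $\bG$.

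(iv) The graphs $\cK$ and $\cN$ are saturated by (i) and (ii). So the claim follows from (iii), Proposition~\ref{prop:walk} and Lemma~\ref{lem:inducing}(i).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reconstruct} on Reconstruction}\label{app:reconstruct}

Throughout this subsection we work in a core $\cK$. Let $D(a,b)$ be the district of $b$ in $\cK|_{\an(a,b)}$. If $a\ne b$ and $a\in D(a,b)$, then $a\ind b$. As in the ordered local Markov property of \citet{richardson2003}, we build separating sets from districts of ancestral sets. Call a set $F$ \emph{admissible for $(a,b)$} if it is ancestral and
\[
D(a,b)\subseteq F,\qquad F\cap\ch(b)=\emptyset,\qquad F\cap\dis(b)\subseteq\an(a,b).
\]

\begin{lemma}\label{lem:separate}
Suppose that $a\not\ind b$ and that $F$ is admissible for $(a,b)$. Then $a\sepE b\mid F\setminus\{a\}$. If moreover $a\in F\setminus\{b\}$, then $b\sepE a\mid F\setminus\{a,b\}$.
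\end{lemma}

\begin{proof}
Put $C=F\setminus\{a\}$ and suppose the first statement fails. Since $b$ has no child in $\an(C)\subseteq F$, Proposition~\ref{prop:walk} gives $a\con{C}b$. Take a shortest walk showing this. It does not visit $a$ in its interior, and by \eqref{eq:anc} it stays in $F\cup\an(a)$. Let $x\bi\cdots\bi b$ be its longest bidirected final segment, possibly trivial. The nodes of this segment lie in $\dis(b)\cap(F\cup\an(a))\subseteq\an(a,b)$, and hence in $D(a,b)$.

If the segment is the whole walk, the walk is inducing. Otherwise $x$ is the final position or an interior position in $C$, so the preceding edge has a head at $x$. By maximality it is a directed edge $y\to x$, and $y\in F$ because $F$ is ancestral. If this position of $y$ were interior, it would be a non-collider in $C$. So it is the initial position, and again the walk is inducing. Both cases contradict $a\not\ind b$.

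If the second statement fails, there is an $(F\setminus\{a,b\})$-active walk between $a$ and $b$, and it stays in $F$. It contains a subwalk between $a$ and $b$ that visits neither node in its interior. This subwalk is $C$-active. It has a head at $b$, because $b$ has no child in $F$. This contradicts the first statement.
\end{proof}

For the discovery algorithm we need reconstruction under a weaker hypothesis on $U$. Call $U\subseteq V\times V$ \emph{adequate} for $\cK$ if for all $a,b$:
\begin{itemize}
\item[(U1)] if $a\ind b$, then $(a,b)\in U$;
\item[(U2)] if $a\not\ind b$ and no $x\in D(a,b)$ satisfies $b<x$, then $(a,b)\notin U$;
\item[(U3)] if $a\neq b$ are not adjacent, then $(a,b)\notin U$ and $(b,a)\notin U$.
\end{itemize}

\begin{lemma}\label{lem:adequate}
The set of inseparable pairs of $\cK$ is adequate.
\end{lemma}

\begin{proof}
(U1) follows from Lemma~\ref{lem:inducing}(i) and Proposition~\ref{prop:walk}. In the situation of (U2), the set $\an(D(a,b))$ is admissible for $(a,b)$, so Lemma~\ref{lem:separate} applies. For (U3), acyclicity lets us name the two nodes so that $b\not<a$. Then $\an(a,b)$ is admissible for $(a,b)$, and both parts of Lemma~\ref{lem:separate} apply.
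\end{proof}

\begin{lemma}\label{lem:rules}
Rules (R1)--(R3) hold for every adequate $U$, and they determine $\cK$ from $U$.
\end{lemma}

\begin{proof}
(R1) Let $(b,a)\in U$ and $(a,b)\notin U$. Then $a\ne b$, the nodes are adjacent by (U3), and $a\not\ind b$ by (U1). So $b\to a$ is an edge and $b<a$.

Conversely, $<$ is generated by the pairs $b<a$ with no node strictly between them. For such a pair, $b\to a$ is an edge. So $(b,a)\in U$, and $a\not\ind b$ because $\cK$ is a core. In particular $a\notin D(a,b)$. The only node $x\in\an(a,b)=\an(a)$ with $b<x$ is $a$. Hence (U2) gives $(a,b)\notin U$.

(R2) If $b\not<a$, then no $x\in\an(a,b)$ satisfies $b<x$. Apply (U1) and (U2).

(R3) Let $b<a$, and let $D'$ be the district of $b$ in $\cK|_{\{v:\,v<a\}}$. An inducing walk from $a$ to one node of $D'$ extends along bidirected edges inside $\an(a)$ to any other node of $D'$. So $a\ind x$ holds either for all $x\in D'$ or for none. In the first case, (U1) gives $(a,x)\in U$ for all $x\in D'$. In the second, choose $x\in D'$ maximal with respect to $<$. Since $a\not\ind x$, we have $a\notin D(a,x)$, and therefore $D(a,x)=D'$. Now (U2) gives $(a,x)\notin U$.

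To obtain $\cK$, compute $<$ by (R1) and process the nodes $a$ in a linear order extending $<$. When $a$ is reached, the relation $\ind$ is known among the nodes $v<a$, and hence so is $\cK|_{\{v:\,v<a\}}$. Rules (R2) and (R3) then decide $a\ind b$ for every $b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reconstruct}]
By Proposition~\ref{prop:core}(iv), $\cG$ and $\cK(\cG)$ have the same inseparable pairs and the same relation $\ind$. Apply Lemmas~\ref{lem:adequate} and~\ref{lem:rules}.
\end{proof}

\subsection{Proofs about the Markov Equivalence Classes of DMGs}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The implications (v)$\Rightarrow$(iv)$\Rightarrow$(i)$\Rightarrow$(ii) hold by definition, and (ii)$\Rightarrow$(iii) is Proposition~\ref{prop:reconstruct}.

For (iii)$\Rightarrow$(v), let $\cL=\bG^{(m)}$. Its strongly connected components are the copies of those of $\cG$ in each layer, so it inherits (S1) and (S2) from $\bG$ and is saturated. We claim that
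\begin{equation}\label{eq:liftind}
a_s\ind b_t\text{ in }\cL\quad\Longleftrightarrow\quad a\ind b\text{ in }\cG,\ \text{ and }\ \big(s\le t\ \text{ or }\ b\ind a\text{ in }\cG\big).
\end{equation}
Dropping the layer indices from an inducing walk in $\cL$ gives an inducing walk in $\bG$. If $s>t$, then $a_s\notin\an(b_t)$, so by Lemma~\ref{lem:inducing}(ii) the walk can be chosen bidirected, and then $b\ind a$ as well.

Conversely, take an inducing walk $a\sto v_1\bi\cdots\bi v_n=b$. If $s>t$, choose it bidirected, using Lemma~\ref{lem:inducing}(iii). Place the initial node in layer $s$. Place $v_i$ in layer $t$ if $v_i\in\an(b)$, and in layer $s$ otherwise. All these nodes lie in $\an(a_s,b_t)$. Bidirected edges lift between any layers. If the first edge is directed, then $s\le t$, so it lifts too. This proves \eqref{eq:liftind}.

If (iii) holds, then by \eqref{eq:liftind} the saturated graphs $\bG^{(m)}$ and $\bH^{(m)}$ have the same core. By Proposition~\ref{prop:core}(iii), they have the same relations $\con{Z}$. A non-trivial walk with tails at both ends contains a collider. Hence $x$ and $y$ are joined by a $Z$-active walk exactly when $x\con{Z}y$, or $y\con{Z}x$, or both $x\con{Z}z$ and $y\con{Z}z$ for some $z\in Z$. By Lemma~\ref{lem:lift}, $\cG^{(m)}$ and $\cH^{(m)}$ agree on the $\sigma$-separation of distinct nodes outside $Z$. If $x=y$ or one of them lies in $Z$, separation does not depend on the graph. This proves (v).

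The class $[\cG]_E$ contains the core $\cK(\cG)$. If it contains a core $\cK'$, then $\cK'=\cK(\cK')=\cK(\cG)$.

For the running time, the ancestor relation and $\bG$ can be computed in time $O(d^3)$. We have $a\ind b$ exactly when $\bG$ has an edge $a\sto x$ with $x$ in the district of $b$ in $\bG|_{\an(a,b)}$. This takes one graph search, in time $O(d^2)$, for each of the $d^2$ pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greatest}]
By Proposition~\ref{prop:core}(iv), $\cN(\cG)\in[\cG]_E$. Let $\cH\in[\cG]_E$. Then $\cK(\cH)=\cK(\cG)$ by Theorem~\ref{thm:char}, and the completion depends only on the core. So Proposition~\ref{prop:core}(ii) gives
\[
\cH\subseteq\bH\subseteq\cN(\cH)=\cN(\cG).
\]
Given the core, its ancestor relation, the domination relation and $\sqsubseteq$ can each be computed in time $O(d^3)$.

By Proposition~\ref{prop:core}(ii), every bidirected loop of $\cN(\cG)$ is accompanied by a directed loop. So the graph obtained by deleting the bidirected loops has saturation $\cN(\cG)$, and it lies in $[\cG]_E$ by Proposition~\ref{prop:walk}. It contains every member without bidirected loops.
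\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:features}]
(i) Both $\cK$ and $\cN$ belong to the class. Every member $\cH$ has core $\cK$, so $\an^{\cK}(v)\subseteq\an^{\cH}(v)\subseteq\an^{\cN}(v)$ by Proposition~\ref{prop:core}.

(ii) If $\cK(\cN-e)=\cK$, then $\cN-e$ is a member without $e$. Conversely, a member $\cH$ without $e$ satisfies $\cH\subseteq\cN-e\subseteq\cN$. Adding edges cannot create a separation, by Proposition~\ref{prop:walk}. So $\cN-e$ is also a member, and its core is $\cK$.
\end{proof}

\section{Causal Discovery in the Partially Observed SDE Model}\label{app:learn}

\subsection{The Algorithm}

Let $\cK=\cK(\cG)$. It answers every test as $\cG$ does, and its districts have at most $k$ nodes. In this and the next subsection, all graphical notions refer to $\cK$. The first phase finds a chain of ancestral sets with small increments. Learning such a chain is a strategy used for fully observed DAGs by \citet{shiragur2024}; see also \citet{franquesa2026}. The second phase reconstructs $\cK$ along the chain.

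\xhdr{Phase 1.}
Start with the chain $\emptyset\subset V$. While it has consecutive members $A\subset B$ with $|B\setminus A|>k$:
\begin{enumerate}
\item Find $S\subseteq B\setminus A$ with $1\le|S|\le k$ and $v\in B\setminus(A\cup S)$ such that $v\sepE S\mid A\cup S$.
\item Insert $Y=A\cup\{u\in B\setminus\{v\}:\ v\sepE u\mid A\cup S\}$ between $A$ and $B$.
\end{enumerate}

\xhdr{Phase 2.}
Set $U=V\times V$. Go through the consecutive members $A\subset B$ in increasing order, so that $\cK|_A$ is already known.
\begin{enumerate}
\setcounter{enumi}{2}
\item For $b\in B$, let $\cF(b)$ consist of all sets
\[
T\cup\Big(A\setminus\de\big(S\cup(\ch(b)\cap A)\big)\Big)\qquad\text{with }T\subseteq B\setminus A,\quad S\subseteq A,\quad|S|\le k-1.
\]
\item For all $(a,b)\in B^2\setminus A^2$ and $F\in\cF(b)$, delete $(a,b)$ from $U$ if $a\sepE b\mid F\setminus\{a\}$, and delete $(b,a)$ if $b\sepE a\mid F\setminus\{a,b\}$.
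\item Compute $\cK|_B$ from $U\cap B^2$ by (R1)--(R3).
\end{enumerate}
Finally, return $\cK$ and its completion.

\subsection{Proof of Theorem~\ref{thm:learn}(i)}

\begin{proof}
We show by induction that all members of the chain are ancestral. Assume this for $A\subset B$.

\emph{Step 1 succeeds.}
List $B\setminus A$ as $v_1,v_2,\dots$ in an order extending $<$. Since $|B\setminus A|>k$, there is a first node $v=v_j$ outside $\dis(v_1)$, and $2\le j\le k+1$. Put $S=\{v_1,\dots,v_{j-1}\}$ and $C=A\cup S$. Both $C$ and $C\cup\{v\}$ are ancestral. Suppose that $v\sepE S\mid C$ fails. By Proposition~\ref{prop:walk}, $v\con{C}c$ for some $c\in C\cap\de(S)$, and $c\in S$ because $A$ is ancestral. A shortest walk showing this stays in $C\cup\{v\}$ and does not visit $v$ in its interior. So all its interior positions are colliders. It also has a head at $v$, since $v$ has no child in $C\cup\{v\}$. The walk is therefore bidirected, and $v\in\dis(c)=\dis(v_1)$, a contradiction.

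\emph{Step 2 inserts a new ancestral set.}
Let $(S,v)$ be any pair found in Step~1, and put $C=A\cup S$. By Proposition~\ref{prop:walk}, $v\sepE u\mid C$ for each $u\in S$. So $C\subseteq Y\subseteq B\setminus\{v\}$, and $A\subsetneq Y\subsetneq B$. Parents of nodes of $A$ lie in $A$. Let $p\to u$ with $u\in Y\setminus A$. Then $p\in B$, and $p\ne v$ because $v\sepE u\mid C$. If $p\notin Y$, then $p\notin C$ and there is a $C$-active walk from $v$ to $p$. Appending $p\to u$ gives $v\con{C}u$, which contradicts $v\sepE u\mid C$. So $Y$ is ancestral.

\emph{Phase 2 is correct.}
Since $A$ is ancestral, $\ch(b)\cap A$ is empty for $b\notin A$, and directed paths ending in $A$ stay in $A$. So $\cF(b)$ can be computed from $\cK|_A$. Step~4 deletes only separable pairs, so (U1) always holds.

Let $(a,b)\in B^2\setminus A^2$, and let $F_0\subseteq B$ be admissible for $(a,b)$. We claim that $\cF(b)$ contains an admissible superset of $F_0$. Take
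\[
T=F_0\setminus A,\qquad S=(\dis(b)\cap A)\setminus F_0,\qquad X=S\cup(\ch(b)\cap A).
\]
As $b\in F_0$, we have $|S|\le k-1$. The set $F_0$ is ancestral and disjoint from $X$, so it is disjoint from $\de(X)$. The corresponding member of $\cF(b)$ is therefore $F=F_0\cup(A\setminus\de(X))$. It is a union of ancestral sets, contains no child of $b$, and satisfies $F\cap\dis(b)\subseteq F_0$. This proves the claim.

The admissible sets used in the proof of Lemma~\ref{lem:adequate} lie in $\an(a,b)\subseteq B$. By the claim and Lemma~\ref{lem:separate}, Step~4 enforces (U2) and (U3) for the pairs in $B^2\setminus A^2$. Earlier rounds did so for the pairs in $A^2$. As $B$ is ancestral, $\cK|_B$ is a core, and the conditions (U1)--(U3) for pairs in $B^2$ are the same in $\cK|_B$ as in $\cK$. So $U\cap B^2$ is adequate for $\cK|_B$, and Step~5 is correct by Lemma~\ref{lem:rules}.

\emph{Number of tests.}
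Phase~1 makes at most $d-1$ insertions. There are at most $d^k$ non-empty sets of size at most $k$, so each insertion costs at most $d^{k+1}+d$ tests. This is at most $d^{k+2}$ in total. In Phase~2, we have $|\cF(b)|\le2^k(|A|+1)^{k-1}\le2^kd^{k-1}$. Each of the $d^2$ ordered pairs is treated in one round, with two tests per set. This is at most $(2d)^{k+1}$ tests.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}(ii)}

\begin{proof}
Let $d=nk$ with $n\ge2$. For an ordered partition $(L_1,\dots,L_n)$ of $V$ into sets of size $k$, write $\ell(v)=i$ if $v\in L_i$. Consider the DG that has $u\to v$ exactly when $\ell(u)\le\ell(v)$. It has width $k$, and $u\ind v$ holds exactly when $\ell(u)\le\ell(v)$. So different partitions give different cores.

Suppose that $a\notin C$ and $a\sepE b\mid C$ in this graph. Choose $u\notin C$ with $\ell(u)$ minimal. If $\ell(b)\ge\ell(u)$, the walk $a\leftarrow u\to b$ contradicts Proposition~\ref{prop:walk}. So $\ell(b)<\ell(u)$. If some $c\in C$ has $\ell(c)\ge\ell(u)$, the walk $a\leftarrow u\to c\leftarrow b$ gives the same contradiction. Hence
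\begin{equation}\label{eq:prefix}
C=L_1\cup\dots\cup L_j\qquad\text{for some }1\le j<n.
\end{equation}
Thus a test $(A,B,C)$ with $A\not\subseteq C$ and $B\ne\emptyset$ can report separation only if \eqref{eq:prefix} holds. All other tests report separation in every graph. A fixed set $C$ satisfies \eqref{eq:prefix} for a fraction of at most $1/\binom dk$ of the partitions, because $\binom d{jk}\ge\binom dk$ for $1\le j<n$.

Suppose an algorithm always stops after at most $q<\frac12\binom dk$ tests on these graphs. Run it for up to $q$ tests, answering ``not separated'' whenever $A\not\subseteq C$ and $B\neq\emptyset$, and ``separated'' otherwise. These answers are correct for more than half of the partitions, and hence for at least two. The algorithm returns the same output for both, so it errs on one of them.
\end{proof}

\end{document}
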